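# Inference for the Case Probability without Overlap: Sharp Sparsity Thresholds in High-dimensional Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The confidence interval of Guo, Rakshit, Herman and Chen for a case probability in sparse logistic regression requires all case probabilities in the sample to stay away from 0 and 1. This excludes rare outcomes and strongly predictive models. We remove the restriction and determine how much sparsity is then needed. Let $k$ be the sparsity of the regression vector $\beta\in\mathbb R^p$, and let $N$ be the expected sum of the conditional variances of the $n$ outcomes. For any loading vector, we construct an asymptotically normal estimator whose variance has the order of the inverse Fisher information. For $p\ge n$ and a broad class of designs, it needs only $k\log p\ll\sqrt N$. For Gaussian designs with unknown covariance, a second estimator needs only $k\log p\ll\min\{\sqrt n,\ n/\|\beta\|_2\}$. Thus $\|\beta\|_2$ may grow as fast as $\sqrt n$ at no cost in sparsity. Lower bounds show that both thresholds are sharp throughout the range $1\le\|\beta\|_2\ll n$.

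## 1. Introduction

A model for labeling patients from health records is most useful when it is nearly certain about most of them. Many conditions of interest are also rare. In both situations, most case probabilities are close to 0 or 1.

Guo, Rakshit, Herman and Chen (2021), henceforth GRHC, developed inference for the case probability under an overlap condition that rules out both situations. Yet two of the three phenotypes in their application have prevalence below 10%, and their simulations show wide, conservative intervals when overlap fails badly. This paper studies what is possible without overlap.

### 1.1 Problem Formulation

We observe independent copies $(X_i,y_i)$, $1\le i\le n$, of a pair $(X,y)\in\mathbb R^p\times\{0,1\}$ with
$$\mathbb P(y=1\mid X)=h(X^\top\beta),\qquad h(t)=e^t/(1+e^t),\qquad \|\beta\|_0\le k .$$
For an arbitrary loading $x_*\ne0$, put $\theta=x_*^\top\beta$. We want a confidence interval for the case probability $h(\theta)$ and a test of the labeling hypothesis $H_0:h(\theta)\le1/2$.

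Let $w=h'=h(1-h)$ and define
$$\omega=\mathbb E\,w(X^\top\beta),\qquad N=n\omega,\qquad G=\omega^{-1}\mathbb E[w(X^\top\beta)XX^\top],\qquad V_*=x_*^\top G^{-1}x_*/N .$$
We call $N$ the effective sample size. The Fisher information of the sample is $NG$, so $V_*$ is the Cramér–Rao bound for $\theta$.

Theorem 1 of GRHC gives asymptotic normality with variance of order $\|x_*\|_2^2/n$. It assumes a well-conditioned sub-Gaussian design and $k\log p\sqrt{\log n}\ll\sqrt n$. It also assumes their overlap condition (A2): with high probability, every $h(X_i^\top\beta)$ lies in $[c,1-c]$. Overlap forces $N\asymp n$. For a Gaussian design it even forces $\|\beta\|_2\lesssim(\log n)^{-1/2}$.

### 1.2 Our Results and Contribution

Write $s=k\log p+\log n$. This has the order of $k\log p$ whenever $p$ is at least a power of $n$.

1. **General designs (Theorem 1).** We replace overlap by a condition that it implies. The new condition also covers rare outcomes, and centered log-concave designs with growing $\|\beta\|_2$. If $s\ll\sqrt N$, our estimator is asymptotically normal for every loading. Its variance is at most $V_*$, up to a factor arbitrarily close to 1.

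2. **Gaussian designs (Theorem 2).** Here $N\asymp n/\|\beta\|_2$ for $\|\beta\|_2\ge1$. With unknown covariance, a second estimator is asymptotically normal for every loading, with variance of order $V_*$, as soon as
$$s\ll\min\{\sqrt n,\ N\}.$$
At $\|\beta\|_2=\sqrt n$, for example, this allows $s\ll n^{1/2}$, while $\sqrt N\asymp n^{1/4}$.

3. **Sharpness (Theorem 3).** Suppose $k\le p^\varrho$ with $\varrho<1/2$. In either class of designs, once $k\log p$ is of larger order than the threshold, no uniformly valid interval has length of order $\sqrt{V_*}$.

No sparsity is assumed for $x_*$, the precision matrix or the inverse Hessian. Unlike GRHC, we split the sample. Theorem 2 concerns centered designs without an intercept. The paper is theoretical, and our procedures, though based on polynomially many convex programs, are not optimized for speed.

### 1.3 Comparison with Existing Literature

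Bias correction originates with Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). We optimize directly over observation weights, as do Athey, Imbens and Wager (2018) and Hirshberg and Wager (2020). The constraint in the direction $x_*$ is the variance enhancement device of Cai, Cai and Guo (2021) and GRHC.

The closest later work is Cai, Guo and Ma (2023), surveyed in Cai, Guo and Xia (2023). They use sample splitting and avoid inverse-variance weights, and their intervals for single coefficients are optimal up to a logarithmic factor. Their theory concerns bounded $\|\beta\|_2$, so again $N\asymp n$. Liang and Tan (2025) allow dense loadings and misspecification, at the root-$n$ scale and with a sparse inverse Hessian. Cai and Guo (2017) and Xie and Huang (2026) study optimality for linear functionals in the linear model. Our lower bound adapts the hidden sparse confounder construction of Cai and Guo (2017).

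For growing $\|\beta\|_2$, estimation without sparsity is studied by Kuchelmeister and van de Geer (2023), Hsu and Mazumdar (2024), Chardon, Lerasle and Mourtada (2024), and Chen and Mazumdar (2026). The role of $n/\|\beta\|_2$ and the anisotropy of $G$ are known from these papers. Our design condition is in the spirit of the regular designs of Chardon et al. Chen and Mazumdar remove the bias of an estimate of $\|\beta\|_2$ by a U-statistic, assuming identity covariance and $p\lesssim N$. We meet the same bias with unknown covariance and $p\gg n$. We remove it by fitting a logistic-normal link, whose identifiability is known in the measurement error literature (Küchenhoff, 1995). For rare outcomes in fixed dimension, Wang (2020) shows that the number of cases acts as the sample size.

To our knowledge, the dependence of the sparsity threshold for inference on the signal strength has not been determined before.

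### 1.4 Notation

All model quantities may depend on $n$, with $k\ge1$ and $n,p\to\infty$. Results hold along every sequence satisfying their conditions, hence uniformly. The letters $c,C$ denote positive constants, and "whp" means with probability tending to 1. For matrices, $\preceq$ and $\asymp$ refer to the positive semidefinite order. We write
$$\|v\|_G^2=v^\top Gv,\qquad r=\sqrt{s/N},\qquad w_i=w(X_i^\top\beta),\qquad \epsilon_i=y_i-h(X_i^\top\beta).$$
The tilted law $Q$ is defined by $\mathbb E_Qf=\omega^{-1}\mathbb E[w(X^\top\beta)f(X)]$, so that $G=\mathbb E_QXX^\top$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. We often use
$$w(t)\le e^{-|t|},\qquad |h''|\le w,\qquad |h'''|+|h''''|\le Cw,\qquad e^{-|u|}\le \frac{w(t+u)}{w(t)}\le e^{|u|}.\tag{1}$$

## 2. Methodology

Fix a splitting fraction $\pi\in(0,1/2]$. Set aside three blocks $\mathcal I_1,\mathcal I_2,\mathcal I_3$ of size $m=\lfloor\pi n/3\rfloor$ and two further observations, with covariates $X',X''$. The remaining $n_1$ observations form the main sample. Sums without a stated range run over the main sample.

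### 2.1 Challenges without Overlap and the Initial Estimator

Two difficulties arise when $\|\beta\|_2$ is large. First, GRHC weight observation $i$ by an estimate of $1/w_i$. For a standard Gaussian design these weights have mean $2+2\exp(\|\beta\|_2^2/2)$, whereas $1/\omega$ has order only $\|\beta\|_2$. Second, the likelihood is very flat along $\beta$, so an $\ell_1$ penalty can shrink the fit heavily in that direction.

To prevent this shrinkage we fix the scale by a linear constraint, an idea from one-bit compressed sensing (Plan and Vershynin, 2013). Let $\mathcal L_j$ be the negative log-likelihood of block $\mathcal I_j$, and let $\hat\eta=m^{-1}\sum_{\mathcal I_1}(2y_i-1)X_i$. For all multiples $t,R$ of $1/n$ in $[-n^2,n^2]$ for which the program is feasible, compute
$$b_{t,R}\in\arg\min\{\mathcal L_1(b):\ \|b\|_1\le R,\ |\hat\eta^\top b-t|\le1/n\}.$$
Let $\mathcal C$ consist of the vectors obtained from some $b_{t,R}$ by keeping its $j$ entries of largest magnitude, $1\le j\le\min(n,p)$. Set
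$$\hat\beta\in\arg\min_{b\in\mathcal C}\{\mathcal L_2(b)+\|b\|_0\log p\}.\tag{2}$$
Write $T_i=X_i^\top\hat\beta$, $\hat w_i=w(T_i)$ and $\hat N=\sum\hat w_i$.

### 2.2 Balancing on the Effective Sample: General Designs

Let $\hat\tau^2=\sum\hat w_iT_i^2/\hat N$ and
$$\mathcal D_0=\{e_1,\dots,e_p,\ x_*/\|x_*\|_2\},\qquad \mathcal D=\mathcal D_0\cup\{\hat\beta/\hat\tau\},\qquad \nu=\hat N^{-1/2}\max_{v\in\mathcal D}|x_*^\top v| .$$
If $\hat\beta=0$, the direction $\hat\beta/\hat\tau$ is omitted here and in the proofs. For a constant $A$, let $\hat\gamma$ minimize $\sum\hat w_i\gamma_i^2$ subject to
$$\max_{v\in\mathcal D}\Big|\sum\gamma_i\hat w_iX_i^\top v-x_*^\top v\Big|\le A\nu\sqrt{\log p},\qquad \sum\hat w_i\gamma_i^4\le A\nu^4/\hat N .\tag{3}$$
Define
$$\hat\theta=x_*^\top\hat\beta+\sum\hat\gamma_i\{y_i-h(T_i)\},\qquad \hat V=\sum\hat w_i\hat\gamma_i^2 .$$
The extra direction in $\mathcal D$ controls the error of $\hat\beta$ along $\beta$, which can be large in $\ell_1$ norm. Whenever a program or equation in this section or the next has no solution, we set its output to zero.

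### 2.3 Decoupling and Scale Calibration: Gaussian Designs

Let $X\sim\mathcal N(0,\Sigma)$. Define the unobserved quantities
$$\mu=\frac{\Sigma\hat\beta}{\hat\beta^\top\Sigma\hat\beta},\qquad a=\mu^\top\beta,\qquad \delta=\beta-a\hat\beta,\qquad W_i=X_i-T_i\mu .$$
Given $\hat\beta$, the residual $W_i$ is independent of $T_i$. Since $\mu^\top\delta=0$,
$$X_i^\top\beta=aT_i+W_i^\top\delta,\qquad \theta=a\kappa+x_*^\top\delta,\qquad\text{where }\kappa=x_*^\top\hat\beta .\tag{4}$$
We estimate $x_*^\top\delta$ and $a$ separately.

**Decoupling.** Only about $N$ observations, those with moderate $T_i$, have informative labels. Program (3) balances the covariates on these observations. Suppose instead that the weights balance all $n_1$ residuals and are independent of the $T_i$. The informative observations then form a random subsample, so the bias is governed by $n$ rather than $N$.

Fitted residuals are not independent of the $T_i$, but one added Gaussian vector makes them exactly so. With $T=(T_i)$ over the main sample, $T'=X'^\top\hat\beta$ and $T''=X''^\top\hat\beta$, put
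$$W_0=\frac{T''X'-T'X''}{(T'^2+T''^2)^{1/2}},\qquad \tilde\mu=\frac{\sum T_iX_i}{\|T\|_2^2}-\frac{W_0}{\|T\|_2},\qquad \tilde W_i=X_i-T_i\tilde\mu .$$
Let $\bar\mu=\sum_{\mathcal I_3}T_iX_i/\sum_{\mathcal I_3}T_i^2$. Let $\hat\xi$ minimize $\sum\xi_i^2$ subject to
$$\max_{v\in\mathcal D_0}\Big|v^\top\Big(\frac1{n_1}\sum\xi_i\tilde W_i-x_*+\kappa\bar\mu\Big)\Big|\le A\|x_*\|_2\sqrt{\frac{\log p}n},\qquad \frac1{n_1}\sum\xi_i^4\le A\|x_*\|_2^4 .\tag{5}$$

**Scale calibration.** For $\vartheta\in\mathbb R^2$ and $Z\sim\mathcal N(0,1)$, define
$$F_\vartheta(t)=\begin{cases}\mathbb E\,h(\vartheta_1t+\sqrt{\vartheta_2}\,Z),&\vartheta_2\ge0,\\ h(\vartheta_1t)+\vartheta_2h''(\vartheta_1t)/2,&\vartheta_2<0,\end{cases}\qquad \psi(t)=\begin{pmatrix}t\\ 1/2-h(t)\end{pmatrix}.$$
By (4), $\mathbb P(y_i=1\mid T_i,\hat\beta)=F_{\vartheta^*}(T_i)$ with $\vartheta^*=(a,\delta^\top\Sigma\delta)$. The second branch only extends the family smoothly past $\vartheta_2=0$. Let $\hat\vartheta$ be the zero of
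$$\Psi(\vartheta)=\sum\psi(T_i)\{F_\vartheta(T_i)-y_i\}$$
nearest to $\vartheta^0=(1,0)$, and put $\hat a=\hat\vartheta_1$. With $J=\sum\hat w_i\psi(T_i)\psi(T_i)^\top$, define
$$\tilde\theta=\hat a\kappa+\frac{\sum\hat\xi_i\{y_i-h(T_i)\}}{\sum w(\hat aT_i)},\qquad \tilde\gamma_i=\frac{\hat\xi_i}{\hat N}+\kappa\,[J^{-1}\psi(T_i)]_1,\qquad \tilde V=\sum\hat w_i\tilde\gamma_i^2 .$$

### 2.4 Inference for Case Probabilities

The confidence interval and the labeling test are
$$\mathrm{CI}_\alpha=\big[h(\hat\theta-z_{\alpha/2}\hat V^{1/2}),\ h(\hat\theta+z_{\alpha/2}\hat V^{1/2})\big],\qquad \phi_\alpha=\mathbf 1\{\hat\theta\ge z_\alpha\hat V^{1/2}\}.$$
For Gaussian designs we use $(\tilde\theta,\tilde V)$ in place of $(\hat\theta,\hat V)$. Neither procedure uses $k$, $N$, $\|\beta\|_2$ or $\Sigma$.

## 3. Theoretical Justification

### 3.1 Model Conditions and Initial Estimators

Let $K\ge1$ be a constant.

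**(A1)** For all $v$, $\|X^\top v\|_{\psi_2}\le K\|v\|_2$. The matrix $\Sigma=\mathbb EXX^\top$ satisfies $\lambda_{\min}(\Sigma)\ge1/K$, and $\|\beta\|_0\le k$.

**(A2′)** We have $\|\beta\|_2\le n$, and
$$\sup_{\|v\|_G\le1}\mathbb E_Q\exp(|X^\top v|/K)\le2,\qquad K^{-1}\mathrm I\preceq G^{-1}\preceq K(\mathrm I+\beta\beta^\top).\tag{6}$$

Condition (A1) is that of GRHC. By the Paley–Zygmund inequality it implies
$$\mathbb P(|X^\top v|\ge c\|v\|_2)\ge c\quad\text{for all }v.\tag{7}$$
Condition (A2′) asks that the covariates be regular among the patients whose status is uncertain. It puts no lower bound on the proportion of such patients.

**Proposition 1.** Assume (A1). Then (6) holds, with a constant depending only on $K$, in each of the following cases.

(a) $\mathbb E\exp(2|X^\top\beta-t_0|)\le K$ for some real $t_0$. In this case $G\asymp\mathrm I$ and $N\asymp nw(t_0)$.

(b) $\|\beta\|_2\ge1$, and every two-dimensional orthogonal projection of $X$ has a density $f$ with
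$$K^{-1}\mathbf 1\{\|u\|_2\le1/K\}\le f(u)\le Ke^{-\|u\|_2/K}.\tag{8}$$
In this case $G^{-1}\asymp\mathrm I+\beta\beta^\top$ and $N\asymp n/\|\beta\|_2$.

Part (a) with $t_0=0$ covers bounded $\|\beta\|_2$. By (7), overlap implies that $\|\beta\|_2$ is bounded, so the conditions of GRHC imply ours. Part (a) also covers rare outcomes: take bounded slopes and let $t_0$ be an intercept tending to $-\infty$.

Condition (8) holds for centered Gaussian designs satisfying (A1). It also holds for all centered log-concave designs satisfying (A1), because isotropic log-concave densities in the plane obey (8) with an absolute constant (Lovász and Vempala, 2007; Klivans, Long and Tang, 2009).

Some condition beyond (A1) is needed. For Rademacher covariates and $\beta=B(e_1+e_2)$ we have $N\ge n/8$, yet $B=\log n$ and $B=2\log n$ are asymptotically indistinguishable.

The theorems hold for any initial estimator with the following property.

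**(B)** $\hat\beta$ is computed from $\mathcal I_1\cup\mathcal I_2$, $\ \|\hat\beta-\beta\|_G=O_P(r)$, and $\|\hat\beta\|_0\log p=O_P(s)$.

**Proposition 2.** Under (A1), (A2′) and $s\ll N$, the estimator (2) satisfies (B).

### 3.2 Asymptotic Normality and Statistical Inference

In both theorems, $A$ is a sufficiently large constant depending only on $K$ and $\pi$.

**Theorem 1.** Assume (A1), (A2′), (B) and $s\ll\sqrt N$. Then, for every $x_*\ne0$,
$$\hat V^{-1/2}(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,1),\qquad\text{and whp}\qquad cV_*\le\hat V\le\frac{1+o(1)}{1-\pi}V_* .$$

The factor $1-\pi$ can be removed. The proof of Proposition 2 gives (B) with $s/\pi$ in place of $s$, and the constants in the proof of Theorem 1 do not depend on $\pi$. So one may let $\pi\to0$, provided $s/\pi\ll\sqrt N$.

**Theorem 2.** Let $X\sim\mathcal N(0,\Sigma)$. Assume (A1), (B), $\|\beta\|_2\ge1$ and $s\ll N$. Then, for every $x_*\ne0$,
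$$\tilde V^{-1/2}(\tilde\theta-\theta)=Z_n+O_P\Big(\sqrt{\frac sN}+\frac s{\sqrt n}\Big),\qquad Z_n\xrightarrow{d}\mathcal N(0,1),$$
and whp
$$\tilde V\asymp V_*\asymp\frac{\|\beta\|_2\,(\|x_*\|_2^2+\theta^2)}n .$$
In particular, $\tilde V^{-1/2}(\tilde\theta-\theta)\xrightarrow{d}\mathcal N(0,1)$ whenever $s\ll\min\{\sqrt n,\ n/\|\beta\|_2\}$. If $\theta=o(\|x_*\|_2)$, then also $\tilde V\le(1+o(1))V_*/(1-\pi)$ whp.

For $\|\beta\|_2\le1$ we have $N\asymp n$, and Theorem 1 already gives the threshold $\sqrt n$.

**Proposition 3.** Assume the conditions of Theorem 1, or those of Theorem 2 together with $s\ll\sqrt n$. Then:

- $\mathbb P\{h(\theta)\in\mathrm{CI}_\alpha\}\to1-\alpha$;
- if $\theta\le0$, then $\limsup\mathbb E\phi_\alpha\le\alpha$;
- if $\theta=t\sqrt{V_*}$ with $t>0$ fixed, then $\liminf\mathbb E\phi_\alpha\ge\Phi(t\sqrt{1-\pi}-z_\alpha)$.

This follows directly from the theorems and the monotonicity of $h$. In the Gaussian case, note that $\theta=t\sqrt{V_*}$ implies $\theta=o(\|x_*\|_2)$.

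### 3.3 Sharpness of the Sparsity Conditions

For $B\ge1$, let $\Theta$ be the set of models with $B\le\|\beta\|_2\le2B$ that satisfy (A1) and (8), with $K$ a sufficiently large absolute constant. Let $\Theta_{\rm G}\subset\Theta$ contain those with a centered Gaussian design. On $\Theta$ we have $N\asymp N_B:=n/B$.

Take $x_*=e_2$, so that $V_*\asymp1/N_B$ whenever $|\beta_2|\le1$. For a class $\Theta'$, define the minimax testing error
$$\mathcal R(\Theta',u)=\inf_\phi\Big\{\sup_{\Theta':\,\beta_2=0}\mathbb E\phi+\sup_{\Theta':\,\beta_2=u}\mathbb E(1-\phi)\Big\}.$$

**Theorem 3.** Let $N_B\to\infty$ and $3\le k\le p^\varrho$ for a fixed $\varrho<1/2$.

(a) If $k\log p\gg\sqrt{N_B}$, then $\mathcal R(\Theta,t/\sqrt{N_B})\to1$ for every fixed $t>0$.

(b) If $k\log p\gg\min\{\sqrt n,N_B\}$, then $\mathcal R(\Theta_{\rm G},t/\sqrt{N_B})\to1$ for every fixed $t>0$.

(c) If $k\log p\le N_B$, then $\mathcal R(\Theta_{\rm G},\,c\sqrt B\,k\log p/n)\to1$ for some $c=c(\varrho)>0$.

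A uniformly valid interval with level above $1/2$ and length $O_P(\sqrt{V_*})$ would yield a test contradicting (a) or (b). So the thresholds of Theorems 1 and 2 are sharp when $\log n\lesssim k\log p$ and $k\le p^\varrho$.

If in addition $k\log p\ll N_B$, then (c) matches the term $s/\sqrt n$ in Theorem 2. For $\sqrt n\lesssim k\log p\ll n/B$, the minimax rate for a bounded coefficient over $\Theta_{\rm G}$ is therefore $\sqrt B\,k\log p/n$.

### 3.4 Analysis Related to Decoupling

The weights $\hat\xi$ need not be close to any population quantity, because $\Sigma^{-1}x_*$ need not be estimable. The proof of Theorem 2 relies on exact independence instead.

**Lemma 1.** Let $X\sim\mathcal N(0,\Sigma)$ and condition on $\hat\beta\ne0$. Then the $\tilde W_i$ are i.i.d. $\mathcal N(0,\Sigma_\perp)$, with $\Sigma_\perp=\Sigma-\mu\hat\beta^\top\Sigma$, and they are jointly independent of $T$. Moreover,
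$$(W_i-\tilde W_i)^\top\delta=\zeta\,T_i/\|T\|_2\quad\text{for all }i,\qquad\text{where }\zeta\sim\mathcal N(0,2\delta^\top\Sigma\delta).$$

## 4. Proof

Propositions 1 and 2 are proved in the Appendix. We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). If the $Y_i$ are independent and $\sum\mathbb E|Y_i|^j\le j!\,v\,u^{j-2}/2$ for all $j\ge2$, then
$$\mathbb P\Big(\Big|\sum(Y_i-\mathbb EY_i)\Big|>\sqrt{2vt}+ut\Big)\le2e^{-t}.\tag{9}$$

**Lemma 2.** Assume (6), and let $\|b-\beta\|_G\le c$ for a small constant $c$. Then every $v$ can be written as $v=\lambda b+d$ with
$$|\lambda|(1+\|b\|_G)+\|d\|_2\le C\|v\|_G .$$
Consequently $x^\top G^{-1}x\asymp\|x\|_2^2+(x^\top b)^2/\|b\|_G^2$ for all $x$, with $0/0=0$.

*Proof.* For $b=\beta$, take $d=(\mathrm I+\beta\beta^\top)^{-1}v$ and $\lambda=\beta^\top d$. Then $v=\lambda\beta+d$ and
$$\lambda^2+\|d\|_2^2=v^\top(\mathrm I+\beta\beta^\top)^{-1}v\le K\|v\|_G^2 .$$
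For general $b$, this gives $b-\beta=\lambda_0\beta+d_0$ with $|\lambda_0|+\|d_0\|_2\le1/2$. Substituting $\beta=(b-d_0)/(1+\lambda_0)$ yields $v=\lambda b+d$ with $|\lambda|+\|d\|_2\le C\|v\|_G$. Also $|\lambda|\|b\|_G\le\|v\|_G+\sqrt K\|d\|_2$.

For the last claim, use $x^\top G^{-1}x=\sup_v(x^\top v)^2/\|v\|_G^2$. The decomposition gives the upper bound, and the choices $v=x$ and $v=b$ give the lower bound. ∎

To prove Theorems 1 and 2 we condition on $\mathcal I_1\cup\mathcal I_2$. By (B), it suffices to treat a nonrandom sequence $\hat\beta=b$ such that, with $\Delta=\beta-b$,
$$\|\Delta\|_G=O(r),\qquad (k+\|b\|_0)\log p=O(s).\tag{10}$$
Since $r\to0$, the constants $c,C$ below do not depend on the constants implicit in (10). Put $N_1=n_1\omega$.

By (6), $\mathbb E_Q|X^\top v|^j\le2j!K^j\|v\|_G^j$. Also $\mathbb E_Qe^{j|X^\top\Delta|}\le2$ for each fixed $j$ and large $n$. Hence, by (1) and Cauchy–Schwarz, every $f\ge0$ satisfies
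$$\mathbb E[\hat w_if(X_i)]\le C\omega(\mathbb E_Qf^2)^{1/2},\qquad \mathbb E[|\hat w_i-w_i|f(X_i)]\le O(r)\,\omega(\mathbb E_Qf^2)^{1/2}.\tag{11}$$
In the same way, Markov's inequality gives
$$\sum\frac{(\hat w_i-w_i)^2}{\hat w_i}=O_P(Nr^2),\qquad \sum\frac{w_i^2}{\hat w_i}+\sum\frac{w_i^4}{\hat w_i^3}=O_P(N).\tag{12}$$

**Lemma 3.** Let the $\gamma_i$ be functions of the covariates. Suppose that $U=\sum\hat w_i\gamma_i^2$ is positive whp and that $\sum\hat w_i\gamma_i^4=O_P(U^2/N)$. Then $U^{-1/2}\sum\gamma_i\epsilon_i\xrightarrow{d}\mathcal N(0,1)$.

*Proof.* Given the covariates, the $\epsilon_i$ are independent and centered, with variance $w_i$ and third absolute moment at most $w_i$. Hölder's inequality and (12) give
$$\Big|\sum w_i\gamma_i^2-U\Big|\le\Big(\sum\hat w_i\gamma_i^4\Big)^{1/2}O_P(r\sqrt N)=O_P(rU),$$
$$\sum w_i|\gamma_i|^3\le\Big(\sum\hat w_i\gamma_i^4\Big)^{3/4}O_P(N^{1/4})=O_P(U^{3/2}/\sqrt N).$$
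Apply the Berry–Esseen theorem conditionally on the covariates. ∎

### 4.1 Proof of Theorem 1

Let $\tilde G=\omega^{-1}\mathbb E[\hat w_iX_iX_i^\top]$. By (11), $v^\top\tilde Gv=(1+O(r))\|v\|_G^2$ uniformly in $v$. The procedure is equivariant under rescaling of $x_*$, so we may assume $x_*^\top\tilde G^{-1}x_*=1$. Then $V_*=(1+o(1))/N$.

If $\mathbb E_Qf^4\le C$, then (11) and Chebyshev's inequality give
$$\sum\hat w_if(X_i)=n_1\mathbb E[\hat w_if(X_i)]+O_P(\sqrt N).\tag{13}$$
Thus $\hat N/N_1\to1$ and $\hat\tau/\|b\|_G\to1$ in probability. By Lemma 2, $c\le N\nu^2\le C$ whp.

**Feasibility and the upper bound on $\hat V$.** Let $u=\tilde G^{-1}x_*$, so that $\|u\|_G\to1$. Put
$$g_i=X_i^\top u\,\mathbf 1\{|X_i^\top u|\le N^{1/4}\},\qquad \gamma_i^\circ=g_i/N_1 .$$
Fix $v$ with $\|v\|_G\le1$. By (11),
$$\Big|\mathbb E\sum\gamma_i^\circ\hat w_iX_i^\top v-x_*^\top v\Big|\le\frac{\mathbb E[\hat w_i|X_i^\top u|^3|X_i^\top v|]}{\omega\sqrt N}\le\frac C{\sqrt N}.$$
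For $j\ge2$, using $(4j)!\le4^{4j}(j!)^4$,
$$\mathbb E|\hat w_ig_iX_i^\top v|^j\le N^{(j-2)/4}\,\mathbb E[\hat w_i(X_i^\top u)^2|X_i^\top v|^j]\le\omega\,C^jj!\,N^{(j-2)/4}.$$
Apply (9) with $t=2\log p$, noting that $N^{1/4}\log p\le\sqrt{N\log p}$. With probability at least $1-2p^{-2}$,
$$\Big|\sum\gamma_i^\circ\hat w_iX_i^\top v-x_*^\top v\Big|\le C\sqrt{\log p/N}.$$
The vectors in $\mathcal D_0\cup\{b/\|b\|_G\}$ have bounded $G$-norm. A union bound shows that $\gamma^\circ$ satisfies the first constraint in (3) whp.

By (13), whp $\sum\hat w_i(\gamma_i^\circ)^4\le C/N^3$ and $\sum\hat w_i(\gamma_i^\circ)^2\le(1+o(1))/N_1$. So $\gamma^\circ$ is feasible, and the upper bound on $\hat V$ follows.

**The lower bound on $\hat V$.** The maximum defining $\nu$ is attained at $v=x_*/\|x_*\|_2$ or $v=b/\hat\tau$. For both, $\sum\hat w_i(X_i^\top v)^2\le C\hat N$ whp. By (3) and Cauchy–Schwarz,
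$$\nu\big(\sqrt{\hat N}-A\sqrt{\log p}\big)\le(C\hat N\hat V)^{1/2}.$$
Hence $\hat V\ge c\nu^2\ge cV_*$ whp.

**The bias.** Let $\Gamma=\sum\hat\gamma_i\hat w_iX_i-x_*$. Taylor's formula and (1) give
$$\hat\theta-\theta=\sum\hat\gamma_i\epsilon_i+\Gamma^\top\Delta+\sum\hat\gamma_iR_i,\qquad |R_i|\le\hat w_i(X_i^\top\Delta)^2e^{|X_i^\top\Delta|}.$$
Write $\Delta=\lambda b+d$ as in Lemma 2. The vector $d$ has at most $k+\|b\|_0$ nonzero entries. By (3) and (10),
$$|\Gamma^\top\Delta|\le A\nu\sqrt{\log p}\,(|\lambda|\hat\tau+\|d\|_1)=O_P(\nu r\sqrt s).$$
By Cauchy–Schwarz and (11),
$$\Big|\sum\hat\gamma_iR_i\Big|\le\hat V^{1/2}\Big(\sum\hat w_i(X_i^\top\Delta)^4e^{2|X_i^\top\Delta|}\Big)^{1/2}=O_P(\hat V^{1/2}r^2\sqrt N).$$
Both bounds are $O_P(\hat V^{1/2}s/\sqrt N)=o_P(\hat V^{1/2})$. The second constraint in (3) and the bound $\hat V\ge c\nu^2$ verify the hypothesis of Lemma 3, which completes the proof. ∎

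### 4.2 Proof of Lemma 1

The $W_i$ are i.i.d. $\mathcal N(0,\Sigma_\perp)$ and independent of the $T_i$. The same holds for the residuals $W',W''$ of $X',X''$. The terms in $\mu$ cancel in $W_0$, so
$$W_0=(T''W'-T'W'')/(T'^2+T''^2)^{1/2}.$$
Therefore $W_0\sim\mathcal N(0,\Sigma_\perp)$, independently of the main sample.

Let $u=T/\|T\|_2$, and let $W,\tilde W$ be the matrices with rows $W_i^\top,\tilde W_i^\top$. Since $\tilde\mu-\mu=(W^\top u-W_0)/\|T\|_2$,
$$\tilde W=(\mathrm I-uu^\top)W+uW_0^\top .$$
Given $T$, this matrix is centered Gaussian with covariance $\{(\mathrm I-uu^\top)+uu^\top\}\otimes\Sigma_\perp=\mathrm I\otimes\Sigma_\perp$. This law does not depend on $T$, which proves the first claim. The second holds with $\zeta=(W^\top u-W_0)^\top\delta$. ∎

### 4.3 Proof of Theorem 2

Assume $\|x_*\|_2=1$ and write $B=\|\beta\|_2$. By Proposition 1(b), (6) holds and $\omega\asymp1/B$.

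Write $\Delta=\lambda b+d$ as in Lemma 2. Then $\|b\|_2\asymp B$ and $\|\mu\|_2\le C/B$. Moreover $a-1=\lambda+\mu^\top d$ and $\delta=d-(\mu^\top d)b$. The vector $\delta$ has at most $k+\|b\|_0$ nonzero entries, so
$$|a-1|+\|\delta\|_2=O(r),\qquad \|\delta\|_1\sqrt{\log p}=O(r\sqrt s).\tag{14}$$
By (4) and Proposition 1(b), $V_*\asymp(1+\theta^2)/N\asymp(1+\kappa^2)/N$.

The density of $T_i$ is at most $C\omega$ everywhere and at least $c\omega$ on $[-1,1]$. For any $f$ with $\sup|f|+\int|f|\le C$, it follows that
$$\mathbb E|f(T_i)|\le C\omega,\qquad \sum f(T_i)=n_1\mathbb Ef(T_i)+O_P(\sqrt N).\tag{15}$$
The two components of $\psi$ are linearly independent on $[-1,1]$. Hence $cN\,\mathrm I\preceq J\preceq CN\,\mathrm I$ whp.

Put $D_i=W_i^\top\delta$ and $\tilde D_i=\tilde W_i^\top\delta$. Both are centered normal with variance $O(r^2)$. For large $n$ we have $w_i\le e^{|D_i|-|T_i|/2}$.

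**Step 1: the scale.** Gaussian integration by parts gives
$$\partial F_\vartheta(t)/\partial\vartheta_2=\tfrac12\mathbb E\,h''\big(\vartheta_1t+\sqrt{\max(\vartheta_2,0)}\,Z\big).$$
So $F_\vartheta$ is continuously differentiable in $\vartheta$, with gradient $w(t)\psi(t)$ at $\vartheta^0$. Differentiate once more on each side of $\vartheta_2=0$ and use (1). For $\|\vartheta-\vartheta^0\|_2\le1/2$ this gives
$$\|\nabla_\vartheta F_\vartheta(t)-w(t)\psi(t)\|_2\le C\|\vartheta-\vartheta^0\|_2(1+t^2)e^{-|t|/2}.$$
Let $\Lambda(\vartheta)=\vartheta-J^{-1}\Psi(\vartheta)$. By (15), whp,
$$\|\nabla\Lambda(\vartheta)\|\le C\|\vartheta-\vartheta^0\|_2\quad\text{for all such }\vartheta.\tag{16}$$

Next,
$$-\Psi(\vartheta^*)=\sum\psi(T_i)\epsilon_i+\sum\psi(T_i)\{h(aT_i+D_i)-F_{\vartheta^*}(T_i)\}.$$
Both sums have i.i.d. centered terms. The first is $O_P(\sqrt N)$ by (15). Each term of the second has second moment at most
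$$\mathbb E\big[\|\psi(T_i)\|_2^2\{h(aT_i+D_i)-h(aT_i)\}^2\big]\le\mathbb E\big[\|\psi(T_i)\|_2^2e^{-|T_i|}\big]\,\mathbb E\big[D_i^2e^{2|D_i|}\big]=O(\omega r^2).$$
So the second sum is $O_P(r\sqrt N)$, and $\Lambda(\vartheta^*)-\vartheta^*=O_P(N^{-1/2})$. By (14), $\vartheta^*-\vartheta^0=O(r)$.

Together with (16), these bounds show that whp $\Lambda$ is a $1/2$-contraction of a small fixed ball around $\vartheta^0$ into itself. Its unique fixed point there is $\hat\vartheta$, and $\hat\vartheta-\vartheta^*=O_P(N^{-1/2})$. Applying (16) again gives $\hat\vartheta-\Lambda(\vartheta^*)=O_P(r/\sqrt N)$. Therefore
$$\hat a-a=\sum[J^{-1}\psi(T_i)]_1\,\epsilon_i+O_P(r/\sqrt N).\tag{17}$$

Let $\omega_a=\mathbb E\,w(aT_i)\asymp\omega$ and $\check N=\sum w(\hat aT_i)$. For $a',a''\ge1/2$ we have $|w(a't)-w(a''t)|\le|a'-a''||t|e^{-|t|/2}$. With (15), this gives
$$\check N=n_1\omega_a\{1+O_P(N^{-1/2})\},\qquad \hat N=\check N\{1+O_P(r)\}.\tag{18}$$

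**Step 2: the weights.** Let $x_\perp=x_*-\kappa\mu$ and $\xi_i^\circ=\tilde W_i^\top\Sigma^{-1}x_*$. By Lemma 1,
$$\mathbb E\,\xi_i^\circ\tilde W_i=\Sigma_\perp\Sigma^{-1}x_*=x_\perp,\qquad \mathbb E(\xi_i^\circ)^2\le x_*^\top\Sigma^{-1}x_* .$$
Given the $T_i$ in $\mathcal I_3$, the vector $\bar\mu-\mu$ is $\mathcal N(0,\Sigma_\perp/\sum_{\mathcal I_3}T_i^2)$. Since $|\kappa|\le CB$, whp
$$\max_{v\in\mathcal D_0}|\kappa\,v^\top(\bar\mu-\mu)|\le C\sqrt{\log p/n}.$$
Combining this with (9) for products of Gaussian variables and Chebyshev's inequality for $\sum(\xi_i^\circ)^4$, we find that $\xi^\circ$ is feasible for (5) whp.

Write $\hat x=n_1^{-1}\sum\hat\xi_i\tilde W_i$ and $\|\hat\xi\|_n^2=n_1^{-1}\sum\hat\xi_i^2$. Then whp
$$\max_{v\in\mathcal D_0}|v^\top(\hat x-x_\perp)|\le C\sqrt{\log p/n},\qquad \|\hat\xi\|_n^2\le x_*^\top\Sigma^{-1}x_*+o(1).\tag{19}$$
Taking $v=x_*$ gives $1-o(1)\le|x_*^\top\hat x|+C|\kappa|$. By Cauchy–Schwarz, $|x_*^\top\hat x|\le C\|\hat\xi\|_n$ whp. Hence, whp,
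$$\|\hat\xi\|_n^2+\kappa^2\ge c.\tag{20}$$

Let $\mathcal G$ be the $\sigma$-field generated by $\tilde W$ and $\bar\mu$. The weights $\hat\xi$ are $\mathcal G$-measurable and satisfy $\sum\hat\xi_i^4\le An_1$. By Lemma 1, $T$ is independent of $\mathcal G$.

**Step 3: the correction term.** Put $\rho_i=h(aT_i+\tilde D_i)-h(T_i)$. Then
$$y_i-h(T_i)=\epsilon_i+\{h(aT_i+D_i)-h(aT_i+\tilde D_i)\}+\rho_i .$$
By Lemma 1 and (1), the middle term is at most $w_i|\zeta|e^{|\zeta|}|T_i|/\|T\|_2$ in absolute value. Its sum against $\hat\xi$ is therefore bounded by
$$|\zeta|e^{|\zeta|}\,\frac{\|\hat\xi\|_2}{\|T\|_2}\Big(\sum w_iT_i^2\Big)^{1/2}=O_P(r\sqrt N).$$

Since $\mathbb Eh(T_i)=1/2$, we have $\mathbb E(\rho_i\mid\mathcal G)=g(\tilde D_i)$, where $g(t)=\mathbb Eh(aT_i+t)-1/2$. Given $\mathcal G$ the $\rho_i$ are independent, and
$$|\rho_i|\le(|a-1||T_i|+|\tilde D_i|)\,e^{|\tilde D_i|-|T_i|/2}.$$
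By (14), (15) and Cauchy–Schwarz,
$$\mathrm{Var}\Big(\sum\hat\xi_i\rho_i\,\Big|\,\mathcal G\Big)\le O(\omega)\Big(\sum\hat\xi_i^4\Big)^{1/2}\Big(\sum(r^2+\tilde D_i^2)^2e^{4|\tilde D_i|}\Big)^{1/2}=O_P(Nr^2).$$

The function $g$ is nearly linear. If $f$ is the density of $aT_i$, then $g'(t)=\int w(u)f(u-t)\,du$. Thus $g(0)=0$, $g'(0)=\omega_a$ and $|g''|\le\sup|f'|\le C/B^2$. Since $\sum|\hat\xi_i|\tilde D_i^2=O_P(nr^2)$,
$$\sum\hat\xi_ig(\tilde D_i)=n_1\omega_a\,\hat x^\top\delta+O_P(nr^2/B^2).$$
Here $nr^2/B^2\asymp sN/n\le s\sqrt{N/n}$. Also $x_\perp^\top\delta=x_*^\top\delta$, so (14) and (19) give
$$|\hat x^\top\delta-x_*^\top\delta|=O_P(r\sqrt{s/n})=O_P(s/\sqrt{nN}).$$
Collecting these bounds,
$$\sum\hat\xi_i\{y_i-h(T_i)\}=\sum\hat\xi_i\epsilon_i+n_1\omega_a\,x_*^\top\delta+O_P\{\sqrt N(r+s/\sqrt n)\}.\tag{21}$$

**Step 4: conclusion.** Conditioning on $\mathcal G$ gives $\sum\hat w_i\hat\xi_i^4=O_P(N)$. By (12) and Cauchy–Schwarz, $\sum w_i\hat\xi_i^2=O_P(N)$, so $\sum\hat\xi_i\epsilon_i=O_P(\sqrt N)$. Now combine (4), (17), (18) and (21), using $x_*^\top\delta=O(r)$:
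$$\tilde\theta-\theta=\sum\tilde\gamma_i\epsilon_i+O_P\{V_*^{1/2}(r+s/\sqrt n)\}.\tag{22}$$

Expanding the square,
$$\tilde V=\hat N^{-2}\sum\hat w_i\hat\xi_i^2+\kappa^2(J^{-1})_{11}+2\kappa\hat N^{-1}\Big[J^{-1}\sum\hat w_i\hat\xi_i\psi(T_i)\Big]_1 .$$
Given $\mathcal G$, both sums have variance $O(N)$. The first has mean $(1+O(r))N_1\|\hat\xi\|_n^2$ by (11). The second has mean zero because $w\psi$ is odd. Since $\hat N/N_1\to1$ in probability,
$$\tilde V=\|\hat\xi\|_n^2/N_1+\kappa^2(J^{-1})_{11}+o_P(V_*).\tag{23}$$
By (19) and (20), $\tilde V\asymp V_*$ whp. Also
$$\sum\hat w_i\tilde\gamma_i^4=O_P\{(1+\kappa^4)/N^3\}=O_P(\tilde V^2/N).$$
Lemma 3 and (22) give the stated expansion, with $Z_n=\tilde V^{-1/2}\sum\tilde\gamma_i\epsilon_i$.

Finally, let $\theta=o(1)$, so that $\kappa=o(1)$. Tilting by $w(X^\top\beta)$ lowers the second moment of $X^\top\beta$ and leaves the independent Gaussian complement unchanged. Hence $G\preceq\Sigma$ and $x_*^\top\Sigma^{-1}x_*\le NV_*$. The last claim now follows from (19) and (23). ∎

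### 4.4 Proof of Theorem 3

In this proof, subscripts on $X$ denote coordinates of one observation, and $s_0=k\log p$.

**The two priors.** Fix $0<u\le\sigma/4$, $\sigma\le B$ and $M\in[0,\infty]$. Draw $z$ uniformly from the vectors in $\mathbb R^{p-2}$ with $k'=k-2$ entries equal to $1/\sqrt{k'}$ and all others zero. Let $X_1,X_3,\dots,X_p,Z$ be independent standard normal variables, and put
$$U=z^\top X_{3:p},\qquad \rho=-\frac u\sigma\mathbf 1\{|BX_1|<M\},\qquad X_2=\rho U+\sqrt{1-\rho^2}\,Z,\qquad \beta=(B,u,\sigma z).$$
This is the alternative. The null is the same construction with $(u,\sigma)$ replaced by $(0,\sigma_0)$, where $\sigma_0^2=\sigma^2-u^2$.

The density of $(X_1,X_2,U)$ lies between constant multiples of the densities of $\mathcal N(0,\mathrm I_3/2)$ and $\mathcal N(0,3\mathrm I_3/2)$. The remaining directions are independent standard normal. Thus (A1) and (8) hold, and all these models lie in $\Theta$. They lie in $\Theta_{\rm G}$ if $M\in\{0,\infty\}$.

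Under either hypothesis, the law $P_Y$ of $Y=(X_1,X_2,y)$ does not depend on $z$. We show that each mixture is close to $(P^\circ)^{\otimes n}$, where $P^\circ=P_Y\otimes\mathcal N(0,\mathrm I_{p-2})$. We then compare the two laws $P_Y$.

**The direction $z$ is undetectable.** Let $L$ be the density of $(Y,U)$ with respect to the product of its marginals, and let $\chi^2=\mathbb EL(Y,U)-1$. The model indexed by $z$ has density $L_z=L(Y,z^\top X_{3:p})$ with respect to $P^\circ$.

Expand $L=1+\sum_{j\ge1}c_j(Y)H_j(U)$ in orthonormal Hermite polynomials. Since $0\le z^\top z'\le1$,
$$\mathbb E^\circ L_zL_{z'}=1+\sum_{j\ge1}\mathbb E[c_j(Y)^2](z^\top z')^j\le1+\chi^2z^\top z'.$$
For independent draws $z,z'$, the overlap $k'z^\top z'$ is hypergeometric. Its moment generating function is at most that of a $\mathrm{Binomial}(k',k'/(p-2))$ variable (Hoeffding, 1963). So the chi-square divergence of the mixture from $(P^\circ)^{\otimes n}$ is at most
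$$\exp\{k'^2e^{n\chi^2/k'}/(p-2)\}-1 .$$
Since $k'\ge k/3$, this tends to zero provided
$$n\chi^2\le(1-2\varrho)s_0/6.\tag{24}$$

To bound $\chi^2$, condition on $BX_1=x$. Put $R=uX_2+\sigma U$, $q=h(x+R)$ and $\bar q=\mathbb E(q\mid X_2)$. Let $L_1$ be the density of $(X_2,U)$ with respect to $\mathcal N(0,\mathrm I_2)$. Summing over $y$,
$$\mathbb EL=\mathbb E\Big[L_1\Big\{1+\frac{(q-\bar q)^2}{\bar q(1-\bar q)}\Big\}\Big].$$
Gaussian integration gives $\mathbb EL_1=1/(1-\rho^2)$, and $\mathbb EL_1^2\le C$ because $|\rho|\le1/4$. By Jensen's inequality and (1),
$$\bar q(1-\bar q)\ge\frac{w(x)}{\mathbb E(e^{|R|}\mid X_2)},\qquad \|q-\bar q\|_{L^8}\le2\|q-h(x)\|_{L^8}\le2w(x)\|Re^{|R|}\|_{L^8}.$$
The variable $R$ is centered normal with variance at most $2\sigma^2$. Hölder's inequality with exponents $2,4,4$ yields
$$\mathbb EL-1\le2\rho^2+Cw(x)\sigma^2e^{C\sigma^2}.$$
The density of $BX_1$ is at most $1/B$. Integrating over $x$,
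$$n\chi^2\le C\big\{(u/\sigma)^2\min(n,MN_B)+N_B\sigma^2e^{C\sigma^2}\big\}.\tag{25}$$
The same bound covers the null.

**The two laws of $Y$ are close.** Under both, $X_1$ and $X_2$ are independent standard normal. Under the null, $\mathbb P(y=1\mid X_1,X_2)=F(x)$, where $F(x)=\mathbb Eh(x+\sigma_0Z)$.

Consider the alternative. If $|x|<M$, then $R$ is independent of $X_2$ with variance $\sigma_0^2$, so the conditional probability is again $F(x)$. If $|x|\ge M$, it equals $\mathbb E\{F(x+d)\mid X_2\}$, where $d=u(X_2+Z')$ and $Z'$ is an independent standard normal variable.

Let $\mathsf H^2(\cdot,\cdot)$ denote the squared Hellinger distance between two Bernoulli laws, and let $\mathsf H_Y^2$ be that between the two laws of $Y$. By joint convexity,
$$n\mathsf H_Y^2\le N_B\,\mathbb E\int_{|x|\ge M}\mathsf H^2\{F(x+d),F(x)\}\,dx .$$
For a smooth distribution function $F_0$ with values in $(0,1)$, Cauchy–Schwarz gives
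$$\mathsf H^2\{F_0(x+d),F_0(x)\}\le\frac{d^2}4\int_0^1\frac{(F_0')^2}{F_0(1-F_0)}(x+vd)\,dv .$$
We apply this in two ways. First, $F$ is a mixture of translates of $h$, for which the ratio in the integrand equals $w$. Second, $F$ is a mixture of translates of $\Phi(\cdot/\sigma_0)$, for which the ratio integrates to $C/\sigma_0$ over $\mathbb R$. Using convexity again,
$$n\mathsf H_Y^2\le CN_Bu^2e^{-M}\ \text{ if }\sigma\le1,\qquad n\mathsf H_Y^2\le CN_Bu^2/\sigma\ \text{ always}.\tag{26}$$

If (24) holds and $n\mathsf H_Y^2\to0$, then the total variation distance between the two mixtures tends to zero. Hence the testing error tends to 1.

**Choice of parameters.** Unless stated otherwise, take $\sigma^2=\min(1,c_1s_0/N_B)$. Here $c_1\le1/16$ is so small that the second term of (25) uses at most half of the allowance in (24).

(a) Let $u=t/\sqrt{N_B}$. Then $u/\sigma\to0$, and
$$(u/\sigma)^2N_B/s_0=t^2\max\{1/s_0,\ N_B/(c_1s_0^2)\}\to0 .$$
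So (24) holds if $M\to\infty$ slowly enough. The first bound in (26) then tends to zero.

(b) Let $u=t/\sqrt{N_B}$. By passing to subsequences it suffices to treat two cases.

If $N_B\ge\sqrt n$, then $s_0\gg\sqrt n$. Take $M=\infty$, so that $\mathsf H_Y=0$. Condition (24) holds because
$$(u/\sigma)^2n/s_0=t^2\max\{n/(N_Bs_0),\ n/(c_1s_0^2)\}\to0 .$$

If $N_B<\sqrt n$, then $s_0\gg N_B$ and $B>\sqrt n$. Take $M=0$, and let $\sigma\to\infty$ so slowly that $\sigma\le B$ and (24) holds. The second bound in (26) tends to zero.

(c) Take $M=\infty$ and $(u/\sigma)^2=c_1s_0/n$. Then $\mathsf H_Y=0$, and (24) holds for small $c_1$. This choice gives $u=c_1s_0/\sqrt{nN_B}=c_1\sqrt B\,s_0/n$. ∎

## References

- Athey, S., Imbens, G. and Wager, S. (2018). Approximate residual balancing. *JRSS B* 80.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
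- Cai, T., Cai, T. T. and Guo, Z. (2021). Optimal statistical inference for individualized treatment effects in high-dimensional models. *JRSS B* 83.
- Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.
- Cai, T. T., Guo, Z. and Ma, R. (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. *JASA* 118.
- Cai, T. T., Guo, Z. and Xia, Y. (2023). Statistical inference and large-scale multiple testing for high-dimensional regression models. arXiv:2301.10392.
- Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
- Chen, J. and Mazumdar, A. (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.
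- Guo, Z., Rakshit, P., Herman, D. S. and Chen, J. (2021). Inference for the case probability in high-dimensional logistic regression. *JMLR* 22(254). arXiv:2012.07133.
- Hirshberg, D. and Wager, S. (2020). Debiased inference of average partial effects in single-index models. *J. Bus. Econom. Statist.* 38.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. *COLT*. arXiv:2307.04191.
- Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR* 15.
- Klivans, A., Long, P. and Tang, A. (2009). Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. *RANDOM*.
- Kuchelmeister, F. and van de Geer, S. (2023). Finite sample rates for logistic regression with small noise or few samples. arXiv:2305.15991.
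- Küchenhoff, H. (1995). The identification of logistic regression models with errors in the variables. *Statistical Papers* 36.
- Liang, L. and Tan, Z. (2025). Debiased prediction inference with non-sparse loadings in misspecified high-dimensional regression models. arXiv:2507.10944.
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.
- Plan, Y. and Vershynin, R. (2013). One-bit compressed sensing by linear programming. *Comm. Pure Appl. Math.* 66.
- van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.
- Wang, H. (2020). Logistic regression for massive data with rare events. *ICML*.
- Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.
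- Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B* 76.

## Appendix A. Additional Proofs

### A.1 Proof of Proposition 1

(a) Let $Y=|X^\top\beta-t_0|$. By (1), $\omega/w(t_0)$ lies between $\mathbb Ee^{-Y}$ and $\mathbb Ee^Y$, so $\omega\asymp w(t_0)$. The density of $Q$ with respect to the law of $X$ therefore lies between $ce^{-Y}$ and $Ce^Y$. By Cauchy–Schwarz, for $f\ge0$,
$$\mathbb E_Qf\le C(\mathbb Ef^2)^{1/2},\qquad \mathbb Ef\le C(\mathbb E_Qf^2)^{1/2}.$$
The first inequality and (A1) give $\mathbb E_Q|X^\top v|^j\le C^jj!\|v\|_2^j$. The second and (7) give $\|v\|_G\ge c\|v\|_2$. Together these imply (6) and $G\asymp\mathrm I$.

(b) Let $B=\|\beta\|_2$. Write $v=\lambda_1\beta+\lambda_2e$, with $e$ a unit vector orthogonal to $\beta$. Let $f$ be the density of $(X^\top\beta/B,X^\top e)$. By (8),
$$\omega=B^{-1}\iint w(x)f(x/B,u)\,dx\,du\asymp1/B .$$
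Under $Q$, the pair $(X^\top\beta,X^\top e)$ has density $w(x)f(x/B,u)/(B\omega)$. This density is at least $c$ on a fixed neighborhood of the origin and at most $Ce^{-|x|-|u|/K}$ everywhere. Hence the $L^2(Q)$ norm and the sub-exponential norm under $Q$ of $X^\top v$ both have order $|\lambda_1|+|\lambda_2|$. This proves the first part of (6). It also shows that
$$G\asymp B^{-4}\beta\beta^\top+(\mathrm I-B^{-2}\beta\beta^\top).$$
Inverting and using $B\ge1$ gives $G^{-1}\asymp\mathrm I+\beta\beta^\top$. ∎

### A.2 Proof of Proposition 2

Let $N_0=m\omega$ and $r_0=\sqrt{s/N_0}$. We use only $r_0\to0$, and the constants do not depend on $\pi$.

**Lemma 4.** Let $\mathcal L$ be the negative log-likelihood of a block of size $m$. Let $\mathcal U\subset\{u:\|u\|_G=1\}$ be nonrandom. Suppose that either $\log|\mathcal U|\le Cs$, or $\|u\|_1\le C\sqrt k$ on $\mathcal U$. Then there are a constant $t_0>0$ and a variable $\Xi=O_P(\sqrt{N_0s})$ such that, whp,
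$$\mathcal L(\beta+tu)-\mathcal L(\beta)\ge cN_0\,t\min(t,t_0)-t\,\Xi\qquad\text{for all }u\in\mathcal U,\ t\ge0 .$$
In particular, if the left side is at most $O_P(s)$ at a random pair $(t,u)$, then $t=O_P(r_0)$.

*Proof.* Sums run over the block. With independent random signs $\varsigma_i$, let
$$\Xi=\sup_{u\in\mathcal U}\Big|\sum\epsilon_iX_i^\top u\Big|,\qquad \Xi'=\sup_{u\in\mathcal U}\Big|\sum\varsigma_iw_iX_i^\top u\Big| .$$
For a fixed $u$, the summands are centered. For $j\ge2$, their $j$th absolute moments are at most $2\omega j!K^j\|u\|_G^j$. Apply (9) with a union bound over $\mathcal U$ in the first case. In the second, apply it over $e_1,\dots,e_p$ and use Hölder's inequality. Integrating the tails gives $\mathbb E\Xi+\mathbb E\Xi'\le C\sqrt{N_0s}$.

Let $\varphi(x)=\min(x^2,t_0^{-2})$. For $u\in\mathcal U$ and $t_0$ small,
$$\mathbb E_Q\varphi(X^\top u)\ge1-t_0^2\,\mathbb E_Q(X^\top u)^4\ge1/2 .$$
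The maps $x\mapsto w_i\varphi(x/w_i)$ are $2/t_0$-Lipschitz and vanish at 0. By symmetrization and the Ledoux–Talagrand contraction inequality,
$$\mathbb E\sup_{u\in\mathcal U}\Big|\sum w_i\varphi(X_i^\top u)-N_0\mathbb E_Q\varphi(X^\top u)\Big|\le C\,\mathbb E\Xi'=o(N_0).$$
So whp $\sum w_i\varphi(X_i^\top u)\ge N_0/4$ on $\mathcal U$.

By (1) and convexity, the first-order Taylor remainder of $x\mapsto\log(1+e^x)$ at $X_i^\top\beta$, for an increment $z$, is at least $w_i\min(z^2,1)/(2e)$. For $z=tX_i^\top u$ and $t\le t_0$, this is at least $t^2w_i\varphi(X_i^\top u)/(2e)$. The claim follows for $t\le t_0$, and convexity in $t$ extends it to $t>t_0$. ∎

**The set $\mathcal C$ contains a good vector.** Whp there is a grid pair $(t,R)$ with $|\hat\eta^\top\beta-t|\le1/n$ and $0\le R-\|\beta\|_1\le1/n$. For this pair $\beta$ is feasible. Thus $\Delta=b_{t,R}-\beta$ satisfies
$$\mathcal L_1(\beta+\Delta)\le\mathcal L_1(\beta),\qquad \|\Delta\|_1\le2\sqrt k\|\Delta\|_2+1/n,\qquad |\hat\eta^\top\Delta|\le2/n .$$
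We claim that, whp,
$$\|\Delta\|_2\le C(\|\Delta\|_G+1/n).\tag{27}$$
Write $\Delta=\lambda\beta+d$ as in Lemma 2. If $\|\beta\|_2\le1$, the claim is immediate.

Otherwise let $\eta=\mathbb E\hat\eta=\mathbb E[\tanh(X^\top\beta/2)X]$. By (A1) and (7), we have $\|\eta\|_2\le C$, $\ \eta^\top\beta\ge c\|\beta\|_2$ and $\sqrt k\|\hat\eta-\eta\|_\infty=o_P(1)$. Therefore
$$c|\lambda|\|\beta\|_2\le|\eta^\top\Delta|+C\|d\|_2\le2/n+o_P(1)(\|\Delta\|_2+1/n)+C\|\Delta\|_G .$$
Inserting this into $\|\Delta\|_2\le|\lambda|\|\beta\|_2+\|d\|_2$ proves (27).

By (27), either $\|\Delta\|_G\le1/n\le r_0$, or $\Delta/\|\Delta\|_G$ has $\ell_1$ norm at most $C\sqrt k$. In the latter case Lemma 4 gives $\|\Delta\|_G=O_P(r_0)$. In both cases $\|\Delta\|_2=O_P(r_0)$.

Let $b^\circ\in\mathcal C$ be the best $k$-sparse approximation of $b_{t,R}$. Since $\beta$ is $k$-sparse, $\Delta^\circ=b^\circ-\beta$ satisfies $\|\Delta^\circ\|_2\le2\|\Delta\|_2$. Hence $\|\Delta^\circ\|_G=O_P(r_0)$.

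**Selection.** Condition on $\mathcal I_1$. Then $\mathcal C$ is nonrandom, and $\log|\mathcal C|\le C\log n\le Cs$. By (1) and (6),
$$|\mathcal L_2(b^\circ)-\mathcal L_2(\beta)|\le\Big|\sum_{\mathcal I_2}\epsilon_iX_i^\top\Delta^\circ\Big|+\sum_{\mathcal I_2}w_i(X_i^\top\Delta^\circ)^2e^{|X_i^\top\Delta^\circ|}=O_P(s).$$
The definition (2) now gives
$$\mathcal L_2(\hat\beta)-\mathcal L_2(\beta)+\|\hat\beta\|_0\log p\le O_P(s).$$
Apply Lemma 4 to the directions $(b-\beta)/\|b-\beta\|_G$, $b\in\mathcal C\setminus\{\beta\}$. It yields $\|\hat\beta-\beta\|_G=O_P(r_0)$. It also yields $\mathcal L_2(\beta)-\mathcal L_2(\hat\beta)\le\Xi\,\|\hat\beta-\beta\|_G=O_P(s)$, so $\|\hat\beta\|_0\log p=O_P(s)$. Since $r_0^2\asymp s/(\pi N)$, this proves (B). ∎
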